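# Minimax Decoding from Heterogeneous 1-Bit Measurements over Networks without the Linearity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** A network of $m$ nodes, each holding $n$ noisy sign measurements, is to recover an $s$-sparse direction in $\mathbb R^p$. Decentralized least squares attains the rate $(s\log p/N)^{1/2}$, where $N=mn$, if the sensing vectors satisfy a linearity condition and share one covariance matrix. Without either condition it can be inconsistent. We remove both, so that each node has its own unknown sensing distribution, noise distribution and flip probability. With $k=s\log(ep/s)$, we show that the minimax error is of exact order $\min[1,(k/N)^{1/2}+\{k/(Nn)\}^{2/5}]$ for all $m\ge1$ and $n\ge2$. Hence, for $N\ge k$, the pooled rate $(k/N)^{1/2}$ is attainable if and only if $m=O(n^3k)$. The upper bound is achieved by a decentralized algorithm that converges linearly and uses each measurement at most once.

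*Key words and phrases:* Decentralized estimation, incidental parameters, linearity condition, minimax rate, 1-bit compressive sensing.

## 1. Introduction

In 1-bit compressive sensing (CS), a sparse signal is recovered from the signs of linear measurements (Boufounos and Baraniuk, 2008). In a sensor network, node $j\in\{1,\ldots,m\}$ observes $\mathbf x_{i,j}\in\mathbb R^p$ and

$$Y_{i,j}=\xi_{i,j}\,\mathrm{sign}(\mathbf x_{i,j}^{\mathrm T}\boldsymbol\beta^\dagger+\varepsilon_{i,j}),\qquad i=1,\ldots,n.\tag{1.1}$$

Here $\boldsymbol\beta^\dagger$ is a unit vector with at most $s$ nonzero entries, $\mathrm{sign}(0)=1$, and $\xi_{i,j}\in\{-1,1\}$ equals $1$ with probability $q_j$. All the $\mathbf x_{i,j}$, $\varepsilon_{i,j}$ and $\xi_{i,j}$ are independent, and their distributions depend only on $j$. We drop the index $i$ for a generic copy.

Chen, Zhu and Zhu (in press) solve a penalized least squares problem for (1.1) by a decentralized ADMM, building on Plan and Vershynin (2016) and Huang et al. (2018). Their Theorem 1 recovers the direction at the rate $(s\log p/N)^{1/2}$. It assumes that $E(\mathbf x_j\mid\mathbf x_j^{\mathrm T}\boldsymbol\beta^\dagger)$ is linear and that all nodes share a covariance matrix. Their simulations go beyond both conditions, but their theory does not.

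Least squares needs both. For bias under non-Gaussian designs, see Ai et al. (2014). For unequal covariances, take $p=2$, $\boldsymbol\beta^\dagger=\mathbf e_1$, $\varepsilon_j=0$, and two Gaussian nodes with unit variances and correlations $\rho$ and $-\rho$. The least squares limit is proportional to $(q_1+q_2-1,\ \rho(q_1-q_2))^{\mathrm T}$. This is the wrong direction whenever $\rho\neq0$ and $q_1\ne q_2$.

We determine what can be achieved without these conditions. Put

$$k=s\log(ep/s),\qquad r_N=\Big(\frac kN\Big)^{1/2}+\Big(\frac k{Nn}\Big)^{2/5}.\tag{1.2}$$

Theorem 1 gives a decentralized algorithm with error $O(r_N)$. It replaces linearity by local regularity, which holds for all mixtures of centered, well-conditioned log-concave distributions. The noise need not be smooth, symmetric or centered. Theorem 2 gives a matching lower bound, with no logarithmic gap. The second term in (1.2) is therefore the exact price of heterogeneity, and it is negligible up to $m=n^3k$ nodes. As a complement, Theorem 3 shows that the same iteration with another score attains $(k/N)^{1/2}$ for every $m$ when linearity does hold.

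Several lines of work are related. Fast rates for 1-bit CS are known under Gaussian designs or designed dithering (Chen and Yuan, 2024; Matsumoto and Mazumdar, 2025). For a single population with a general design and an unknown monotone link, rank and score estimators reach the parametric rate in low dimensions (Han, 1987; Balabdaoui et al., 2019; Fan et al., 2020). In high dimensions, Dai et al. (2022) give an efficient algorithm with error $s^{1/2}N^{-1/3}$ up to logarithms. Our model instead has a link and a design for each node, which are incidental parameters in the sense of Neyman and Scott (1948).

The closest distributed result without linearity is that of Chen, Jing, Liu and Zhang (2024), who use a central machine. They assume noise with conditional median zero and smoothness of order $\alpha$, and their sparse rate is $s^{1/2}(\log p/N)^{\alpha/(2\alpha+1)}$; see also Feng et al. (2022). Their noise may depend on the covariates, so the two models are not nested. The exponent $2/5$ is familiar from smoothed maximum score estimation (Horowitz, 1992), including for short panels (Charlier et al., 1995). To our knowledge, the joint rate (1.2) and the threshold $m\asymp n^3k$ are new.

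We borrow three ideas. Differencing within a unit, or between observations with close index values, goes back to Manski (1987) and Ahn and Powell (1993). Our thresholded orthogonal update and its initialization follow Dai et al. (2022), with a different score. The lower bound perturbs two nuisance functions with shared random signs, as in Robins et al. (2009).

Section 2 describes the method, Section 3 states the results, and Section 4 concludes. Sections A–G contain the proofs. Throughout, $2\le s\le p$ and $n\ge2$. We write $|\cdot|_2$ for the Euclidean norm and $\mathbf v_J$ for $\mathbf v$ with the entries outside $J$ set to zero.

## 2. Methodology

### 2.1 Differencing within nodes

Under (1.1), $E(Y_j\mid\mathbf x_j)=f_j(\mathbf x_j^{\mathrm T}\boldsymbol\beta^\dagger)$, where

$$f_j(z)=(2q_j-1)\{2\mathbb P(\varepsilon_j\ge-z)-1\}.$$

If $q_j\ge1/2$, this link is nondecreasing, right-continuous and bounded by one in absolute value. A node may have too few measurements to estimate its link or its design. We cancel both approximately by differencing.

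Let $r=r_N$, $h=1/\lceil r^{-1/2}\rceil$ and $g=\min(n,1/h)$. Partition $[-1,1]$ into $2/h$ intervals $I$ of length $h$, called bins. Each node splits its data into $\lfloor n/g\rfloor$ blocks of size $g$. Let $Q=m\lfloor n/g\rfloor$ be the number of blocks and $j(a)$ the node holding block $a$.

For a unit vector $\mathbf b$, set $\omega_{aI}=1$ if at least two measurements in block $a$ satisfy $\mathbf b^{\mathrm T}\mathbf x\in I$, and $\omega_{aI}=0$ otherwise. When $\omega_{aI}=1$, call the first two such measurements $(\mathbf x_{aI},Y_{aI})$ and $(\mathbf x'_{aI},Y'_{aI})$. The score of the block is

$$\mathbf S_a(\mathbf b)=\frac1{g^2h}\sum_I\omega_{aI}(\mathbf x_{aI}-\mathbf x'_{aI})(Y_{aI}-Y'_{aI}).\tag{2.1}$$

Its bias at $\boldsymbol\beta^\dagger$ is $O(h^2)$, and the network supplies about $N\min(1,nh)$ pairs. Balancing the bias against the stochastic error gives (1.2).

### 2.2 The decentralized algorithm

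The tuning constants are $\eta>0$, $\gamma\in(0,1)$, an integer $A\ge2$ and $K\ge4$. Let $s'=\min(As,p)$. Let $H$ keep the $s'$ entries of largest magnitude, with ties broken by index. Define

$$\mathcal U(\mathbf b,\mathbf G)=\frac{H(\mathbf d)}{|H(\mathbf d)|_2},\qquad\mathbf d=\mathbf b+\eta(\mathbf I-\mathbf b\mathbf b^{\mathrm T})\mathbf G.\tag{2.2}$$

**Algorithm 1.** If $Kr>1$, output $\mathbf e_1$. Otherwise let $T$ be the largest integer with $\gamma^T\ge Kr$.

1. Independently assign each block to stage $t\in\{0,\ldots,T\}$ with probability $\pi_t=(1-\gamma)\gamma^{T-t}$, and discard it with the remaining probability. Let $\mathcal B_t$ be the set of blocks in stage $t$.
2. Let $\mathbf U$ be the average over $\mathcal B_0$ of $(\mathbf x-\mathbf x')(Y-Y')$, formed from the first two measurements of each block. Set $\boldsymbol\beta_0=H(\mathbf U)/|H(\mathbf U)|_2$.
3. For $t=1,\ldots,T$, let $\mathbf G_t$ be the average of $\mathbf S_a(\boldsymbol\beta_{t-1})$ over $\mathcal B_t$, and set $\boldsymbol\beta_t=\mathcal U(\boldsymbol\beta_{t-1},\mathbf G_t)$.
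4. Output $\widehat{\boldsymbol\beta}=\boldsymbol\beta_T$.

An empty average is zero, and $\boldsymbol\beta_0=\mathbf e_1$ if $\mathbf U=\mathbf 0$.

The averages are computed without a coordinator on a breadth-first spanning tree. Once a node has heard from all its tree neighbors other than a given one, it sends that neighbor the sum of those messages and its own contribution. If the network has diameter $D$, every node knows the total score and block count after at most $2D$ rounds. All nodes thus hold the same iterates. The algorithm takes $O\{D\log(1/r)\}$ rounds, and each tree edge carries $T+1$ messages of $p+1$ numbers in each direction.

## 3. Theoretical Properties

### 3.1 Assumptions

Fix constants $L\ge1$ and $\mu>0$.

**Assumption 1.** The network is connected.

**Assumption 2.** For every $j$ and unit vector $\mathbf u$, $E\exp(|\mathbf u^{\mathrm T}\mathbf x_j|/L)\le2$.

**Assumption 3.** For every $j$ and all unit vectors $\mathbf b,\mathbf u$:

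(a) $\mathbf b^{\mathrm T}\mathbf x_j$ has density at most $L$ on $[-1,1]$. If $\mathbf u\perp\mathbf b$, then $(\mathbf b^{\mathrm T}\mathbf x_j,\mathbf u^{\mathrm T}\mathbf x_j)$ has density at least $1/L$ on $[-1,1]^2$.

(b) $E\{\exp(|\mathbf u^{\mathrm T}\mathbf x_j|/L)\mid\mathbf b^{\mathrm T}\mathbf x_j=z\}\le2$ for $|z|\le1$.

(c) The map $z\mapsto E(\mathbf u^{\mathrm T}\mathbf x_j\mid\mathbf b^{\mathrm T}\mathbf x_j=z)$ is $L$-Lipschitz on $[-1,1]$.

**Assumption 4.** All $q_j\ge1/2$, and the numbers $\mu_j=f_j(1/4)-f_j(-1/4)$ satisfy $m^{-1}\sum_j\mu_j\ge\mu$.

Assumption 3(c) takes the place of linearity. Since $\mu_j=2(2q_j-1)\mathbb P(-1/4\le\varepsilon_j<1/4)$, Assumption 4 imposes no moment or shape condition on the noise, and some nodes may be entirely uninformative. The window $[-1,1]$ is a choice of units, because rescaling $\mathbf x_j$ and $\varepsilon_j$ together leaves $Y_j$ unchanged.

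**Lemma 1.** *Let $\mathbf x$ follow a mixture of mean-zero log-concave distributions whose covariance eigenvalues lie in $[1/\kappa,\kappa]$. Then $\mathbf x/R$ satisfies Assumptions 2 and 3 for some $R$ and $L$ depending only on $\kappa$.*

### 3.2 Linear convergence and statistical rate

Write $|\mathbf v|_*=\max\{|\mathbf v_J|_2:|J|\le3s'\}$. The first result is deterministic.

**Proposition 1.** *Let $0<c_1\le1\le C_1$, $\eta=c_1/(4C_1^2)$, $\zeta=\eta c_1/16$ and $A\ge1+\zeta^{-2}$. Let $\mathbf b$ be an $s'$-sparse unit vector at angle $\theta\le\pi/2$ from $\boldsymbol\beta^\dagger$. Suppose that, for some $\epsilon\ge0$,*

$$\mathbf G^{\mathrm T}(\boldsymbol\beta^\dagger-\mathbf b\cos\theta)\ge c_1\sin^2\theta-\epsilon\sin\theta,\qquad|\mathbf G|_*\le C_1\sin\theta+\epsilon.\tag{3.1}$$

*Then $|\mathcal U(\mathbf b,\mathbf G)-\boldsymbol\beta^\dagger|_2\le(1-3\zeta)|\mathbf b-\boldsymbol\beta^\dagger|_2+2\epsilon$.*

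**Theorem 1.** *There are tuning constants $\eta,\gamma,A,K$ and a constant $C$, depending only on $(L,\mu)$, such that the following holds under Assumptions 1–4. For all $m\ge1$ and $n\ge2$, with probability at least $1-e^{-k}$, the output of Algorithm 1 at every node satisfies*

$$|\widehat{\boldsymbol\beta}-\boldsymbol\beta^\dagger|_2\le C\min\Big\{1,\ \Big(\frac kN\Big)^{1/2}+\Big(\frac k{Nn}\Big)^{2/5}\Big\}.$$

*If $Kr_N\le1$, then on the same event $|\boldsymbol\beta_t-\boldsymbol\beta^\dagger|_2\le2^{1/2}\gamma^t$ for $0\le t\le T$.*

The second term is at most the first exactly when $m\le n^3k$. In that range the cosine of the angle between $\widehat{\boldsymbol\beta}$ and $\boldsymbol\beta^\dagger$ is at least $1-O(k/N)$. The local sample size need not exceed $s$ or $\log p$.

If $s$ is unknown, Lepski's rule applies. Run the algorithm at the sparsity levels $2,4,8,\ldots$ below $p$, and at $p$. Select the smallest level whose output is within $2Cr_N(\tilde s)$ of the output at every larger level $\tilde s$. Let $\bar s$ be the first level with $\bar s\ge s$. With probability $1-O(e^{-k})$, Theorem 1 holds at all levels from $\bar s$ on. The selected level is then at most $\bar s$, and the error is at most $3Cr_N(\bar s)\le5Cr_N(s)$.

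### 3.3 Minimax lower bound

**Theorem 2.** *There are absolute constants $L_0,c>0$ such that, for all $L\ge L_0$, $\mu\le1/20$ and all $m,n,s,p$,*

$$\inf_{\widetilde{\boldsymbol\beta}}\ \sup\ \mathbb P\big\{|\widetilde{\boldsymbol\beta}-\boldsymbol\beta^\dagger|_2\ge c\min(1,r_N)\big\}\ge1/4.$$

*The supremum is over all models (1.1) satisfying Assumptions 2–4. The infimum is over all estimators with access to the data of every node.*

In the models used for the proof, every $q_j$ equals $5/8$, and every design density is within a factor of two of the standard normal density.

The requirement $n\ge2$ in Theorem 1 cannot be dropped. Let $p=2$, $\boldsymbol\beta^\dagger=(\cos\theta,\sin\theta)^{\mathrm T}$, $\tau^2=\sin\theta\le1/16$ and $w=x_2\cos\theta-x_1\sin\theta$. Each node draws a uniform sign $\sigma$. Its design density is proportional to $1-\sigma\tau w$ on the disc of radius two, and its link is $(z\cos\theta+\sigma\tau)/4$ on $[-2,2]$. Assumptions 2–4 hold with absolute constants. After averaging over $\sigma$, the vector $\mathbf x$ is uniform and $E(Y\mid\mathbf x)=x_1/4$ for every $\theta$. So no estimator is uniformly consistent when $n=1$.

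### 3.4 Nodes that satisfy the linearity condition

**Assumption 5.** For every $j$, $E\mathbf x_j=\mathbf 0$, the covariance $\boldsymbol\Sigma_j$ has smallest eigenvalue at least $1/L$, and $E(\mathbf x_j\mid\mathbf x_j^{\mathrm T}\boldsymbol\beta^\dagger)$ is linear. Either all $q_j\ge1/2$ or all $\boldsymbol\Sigma_j$ are equal. The numbers $\mu_j$, now defined as $E(Y_j\mathbf x_j^{\mathrm T}\boldsymbol\beta^\dagger)/(\boldsymbol\beta^{\dagger\mathrm T}\boldsymbol\Sigma_j\boldsymbol\beta^\dagger)$, have average at least $\mu$.

In this case take $r=(k/N)^{1/2}$ and $g=2$. For a block $\{(\mathbf x,Y),(\mathbf x',Y')\}$, replace (2.1) by

$$\mathbf S_a(\mathbf b)=Y\{(\mathbf b^{\mathrm T}\mathbf x')^2\mathbf x-(\mathbf b^{\mathrm T}\mathbf x)(\mathbf b^{\mathrm T}\mathbf x')\mathbf x'\}\,1(\chi\le r^{-1/4}),\tag{3.2}$$

where $\chi=\max(|\mathbf b^{\mathrm T}\mathbf x|,|\mathbf b^{\mathrm T}\mathbf x'|)$.

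**Theorem 3.** *Under Assumptions 1, 2 and 5, the conclusions of Theorem 1 hold for this version of Algorithm 1, with $r_N$ replaced by $(k/N)^{1/2}$.*

The case of equal covariances is the setting of Chen, Zhu and Zhu (in press). There, Theorem 3 replaces $\log p$ by $\log(ep/s)$ and sub-Gaussian tails by sub-exponential tails. Its contraction factor also does not involve the local sample covariance matrices, which are singular when $n<p$.

## 4. Concluding Remarks

Theorems 1 and 2 identify the minimax rate in $m,n,s,p$ for fixed $L$ and $\mu$. We have not optimized the dependence on these two constants, which the tuning uses, and we do not treat support recovery. It remains open how the exponent $2/5$ changes when the conditional means in Assumption 3(c) are smoother or rougher than Lipschitz.

## A. Proof of Lemma 1

*Proof of Lemma 1:* Constants here depend only on $\kappa$. Consider one mixture component and orthonormal $\mathbf b,\mathbf u$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so the density $\phi(z,w)$ of $(\mathbf b^{\mathrm T}\mathbf x,\mathbf u^{\mathrm T}\mathbf x)$ is log-concave.

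Theorem 5.14 of Lovász and Vempala (2007), applied after whitening, gives $\phi\le C$, $\phi(0)\ge c$, and $\phi\ge\phi(0)/e$ on a square $[-2R,2R]^2$. The convex set $\{\phi\ge\phi(0)/e\}$ contains this square and has area at most $e/c$. It therefore lies in a disc of radius $C$. Log-concavity along rays now gives $\phi(z,w)\le Ce^{-c(|z|+|w|)}$.

The functions $\int\phi\,dw$, $\int w_+\phi\,dw$ and $\int w_-\phi\,dw$ are log-concave in $z$, and lie between two positive constants on $[-2R,2R]$. Their logarithms are bounded and concave there, so all three are $C$-Lipschitz on $[-R,R]$.

These upper, lower and Lipschitz bounds are preserved under mixing. After rescaling by $R$, they give Assumption 2, and Assumption 3 for $\mathbf u\perp\mathbf b$. For general $\mathbf u$, split it into its components along and orthogonal to $\mathbf b$. □

## B. Proof of Proposition 1

*Proof of Proposition 1:* Let $\mathcal S$ be the support of $\boldsymbol\beta^\dagger$. For any vector $\mathbf d$, let $J$ be the set kept by $H$. If $s'<p$, then $J\setminus\mathcal S$ has at least $(A-1)s$ entries, each at least as large in magnitude as every entry in $\mathcal S\setminus J$. If $s'=p$, then $\mathcal S\setminus J$ is empty. In both cases,

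$$|\mathbf d_{\mathcal S\setminus J}|_2\le(A-1)^{-1/2}|\mathbf d_{J\setminus\mathcal S}|_2.\tag{B.1}$$

Take $\mathbf d$ from (2.2), and let $F=J\cup\mathcal S\cup\mathrm{supp}(\mathbf b)$, so that $|F|\le3s'$. Since $H(\mathbf d)-\boldsymbol\beta^\dagger=(\mathbf d-\boldsymbol\beta^\dagger)_{J\cup\mathcal S}-\mathbf d_{\mathcal S\setminus J}$, (B.1) gives

$$|H(\mathbf d)-\boldsymbol\beta^\dagger|_2\le(1+\zeta)|(\mathbf d-\boldsymbol\beta^\dagger)_F|_2.$$

Put $\Delta=|\mathbf b-\boldsymbol\beta^\dagger|_2$. By (3.1) and the choice of $\eta$,

$$\begin{aligned}|(\mathbf d-\boldsymbol\beta^\dagger)_F|_2^2&\le\Delta^2-2\eta\,\mathbf G^{\mathrm T}(\boldsymbol\beta^\dagger-\mathbf b\cos\theta)+\eta^2|\mathbf G|_*^2\\&\le\Delta^2-\tfrac32\eta c_1\sin^2\theta+2\eta\epsilon\sin\theta+2\eta^2\epsilon^2\\&\le\Delta^2-\eta c_1\sin^2\theta+\epsilon^2.\end{aligned}$$

For $\theta\le\pi/2$ we have $\sin^2\theta\ge\Delta^2/2$. Hence $|(\mathbf d-\boldsymbol\beta^\dagger)_F|_2\le(1-4\zeta)\Delta+\epsilon$, and $|H(\mathbf d)-\boldsymbol\beta^\dagger|_2\le(1-3\zeta)\Delta+2\epsilon$.

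Finally, $|H(\mathbf d)|_2\ge|\mathbf d_{\mathrm{supp}(\mathbf b)}|_2\ge\mathbf b^{\mathrm T}\mathbf d=1$. Normalizing $H(\mathbf d)$ thus projects it onto the unit ball, which cannot increase its distance to $\boldsymbol\beta^\dagger$. □

## C. Some Useful Lemmas

From now on, except in Section E, $c$ and $C$ denote positive constants depending only on $(L,\mu)$. The constants $c'$ and $C'$ may also depend on $A$ and $\gamma$, but never on $K$. The following lemmas are proved in Section G.

**Lemma C.1.** *Suppose Assumption 3 holds and $q_j\ge1/2$. Write $\boldsymbol\beta^\dagger=\mathbf b\cos\theta+\mathbf v\sin\theta$, with $\mathbf b,\mathbf v$ orthonormal and $0\le\theta\le\pi/2$. Let $\boldsymbol\Gamma_{jI}=\mathrm{cov}(\mathbf x_j,Y_j\mid\mathbf b^{\mathrm T}\mathbf x_j\in I)$. There are numbers $0\le\alpha_{jI}\le V_{jI}$ and $B_{jI}\ge0$ such that*

$$\mathbf v^{\mathrm T}\boldsymbol\Gamma_{jI}\ge\alpha_{jI}-B_{jI},\qquad|\boldsymbol\Gamma_{jI}|_2\le V_{jI}+B_{jI},$$

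*and, with $\mu_j$ as in Assumption 4,*

$$h\sum_I\alpha_{jI}\ge c\mu_j\sin\theta,\qquad h\sum_IV_{jI}\le C\sin\theta,\qquad h\sum_IB_{jI}\le Ch(h+\sin\theta).$$

**Lemma C.2.** *Suppose Assumption 3 holds and $2\le g\le1/h$. Fix a unit vector $\mathbf b$ and a set $\mathcal B$ of $M$ blocks. For numbers $\rho_{jI}\ge0$ with $h\sum_I\rho_{jI}\le\bar\rho$ for all $j$, put*

$$\mathcal R(\rho)=\frac1{Mg^2h}\sum_{a\in\mathcal B}\sum_I\omega_{aI}\rho_{j(a)I}.$$

*Then $\mathcal R(\rho)\le C\bar\rho$ with probability at least $1-\exp(-cMg^2h^2)$. If also $M^{-1}\sum_{a\in\mathcal B}h\sum_I\rho_{j(a)I}\ge\vartheta\bar\rho$, then $\mathcal R(\rho)\ge c\vartheta\bar\rho$ with probability at least $1-\exp(-c\vartheta Mg^2h^2)$.*

**Lemma C.3.** *Let $\mathbf Z_1,\ldots,\mathbf Z_M$ be independent, with $E|\mathbf u^{\mathrm T}\mathbf Z_i|^\ell\le\ell!\,\sigma^2B^{\ell-2}/2$ for all unit $\mathbf u$ and integers $\ell\ge2$. For $y\ge k$, with probability at least $1-e^{-y}$,*

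$$\Big|\sum_i(\mathbf Z_i-E\mathbf Z_i)\Big|_*\le C'\{\sigma(My)^{1/2}+By\}.$$

## D. Proof of Theorem 1

*Proof of Theorem 1:* If $Kr>1$, the error is at most $2\le2K\min(1,r)$. Assume $Kr\le1$. We choose $K$ last, large enough for all the requirements below.

**Step 1: Sample sizes.** We have $r^{1/2}/2\le h\le r^{1/2}$ and $2\le g\le1/h$. Also $Qg^2h\ge N\min(1,nh)/2$, while $k/N\le r^2$ and $k/(Nn)\le r^{5/2}$. Therefore

$$Qg^2h\ge k/(4r^2).\tag{D.1}$$

Let $\lambda_t=\gamma^{t-T}$ and $k_t=k+3+T-t$. Then

$$\pi_t=(1-\gamma)/\lambda_t,\qquad r\lambda_t\le\gamma^t/K,\qquad k_t\le C'k\lambda_t^{1/4}.\tag{D.2}$$

It follows that

$$\pi_tQ\ge\pi_tQg^2h^2\ge c'kr^{-3/2}\lambda_t^{-1}\ge c'K^{3/2}k_t.\tag{D.3}$$

Let $M_t=|\mathcal B_t|$. The $\mu_j$ are bounded, and all nodes hold equally many blocks. By Bernstein's inequality, each of the three inequalities

$$\pi_tQ/2\le M_t\le2\pi_tQ,\qquad\sum_{a\in\mathcal B_t}\mu_{j(a)}\ge\mu\pi_tQ/2\tag{D.4}$$

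fails with probability at most $e^{-c\pi_tQ}\le e^{-k_t}$. Condition on an assignment of the blocks satisfying (D.4) for all $t$. The average of $\mu_{j(a)}$ over each $\mathcal B_t$ is then at least $\mu/4$, and different stages use independent data.

**Step 2: Initialization.** Let $z,z'$ be independent copies of $\mathbf x_j^{\mathrm T}\boldsymbol\beta^\dagger$. By Assumption 3(a), their density is at least $2/L$ on $[-1,1]$. By monotonicity,

$$E[(z-z')\{f_j(z)-f_j(z')\}]\ge\mu_j\,\mathbb P(z\ge1/4)\,\mathbb P(z\le-1/4)\ge c\mu_j.$$

Thus $\boldsymbol\beta^{\dagger\mathrm T}E\mathbf U\ge c$, and Assumption 2 gives $|E\mathbf U|_2\le C$. By Lemma C.3 and (D.3), $|\mathbf U-E\mathbf U|_*\le C'K^{-3/4}$ with probability at least $1-e^{-k_0}$.

For large $K$ we obtain $\boldsymbol\beta^{\dagger\mathrm T}\mathbf U\ge c_0$ and $|\mathbf U|_*\le C_0$, where $c_0,C_0>0$ depend only on $(L,\mu)$. If $A>1+(C_0/c_0)^2$, then (B.1) gives

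$$\boldsymbol\beta^{\dagger\mathrm T}H(\mathbf U)\ge c_0-(A-1)^{-1/2}C_0>0.$$

Hence $|\boldsymbol\beta_0-\boldsymbol\beta^\dagger|_2\le2^{1/2}$.

**Step 3: One iteration.** Condition on the data of stages $0,\ldots,t-1$. Suppose $\mathbf b=\boldsymbol\beta_{t-1}$ satisfies $|\mathbf b-\boldsymbol\beta^\dagger|_2\le2^{1/2}\gamma^{t-1}$. Then $\theta\le\pi/2$ and $\sin\theta\le2^{1/2}\gamma^{t-1}$.

Apply Lemma C.2 to the arrays of Lemma C.1 and to the constant array $1$. By (D.3) and (D.4), with probability at least $1-4e^{-k_t}$,

$$\mathcal R(\alpha)\ge c\sin\theta,\quad\mathcal R(V)\le C\sin\theta,\quad\mathcal R(B)\le Ch(h+\sin\theta),\quad\mathcal R(1)\le C.\tag{D.5}$$

Next condition on which bin, if any, contains $\mathbf b^{\mathrm T}\mathbf x$ for each measurement of stage $t$. This determines the event (D.5) and the selected pairs. The measurements remain independent, and each follows its node's law conditioned on its bin. The conditional mean of $\mathbf G_t$ is therefore

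$$\bar{\mathbf G}=\frac2{M_tg^2h}\sum_{a\in\mathcal B_t}\sum_I\omega_{aI}\boldsymbol\Gamma_{j(a)I}.$$

Lemma C.1 gives

$$\mathbf v^{\mathrm T}\bar{\mathbf G}\ge2\mathcal R(\alpha)-2\mathcal R(B),\qquad|\bar{\mathbf G}|_2\le2\mathcal R(V)+2\mathcal R(B).\tag{D.6}$$

The pairs are disjoint, and by (D.5) there are at most $CM_tg^2h$ of them. By Assumption 3(b), their products $(\mathbf x-\mathbf x')(Y-Y')$ satisfy the moment condition of Lemma C.3 with constant parameters. By (D.1), (D.2) and (D.4),

$$k_t/(M_tg^2h)\le C'r^2\lambda_t^{5/4}\le C'(r\lambda_t)^2.$$

So, with probability at least $1-e^{-k_t}$,

$$|\mathbf G_t-\bar{\mathbf G}|_*\le C'r\lambda_t\le C'\gamma^t/K.\tag{D.7}$$

The vector $\mathbf v\sin\theta=\boldsymbol\beta^\dagger-\mathbf b\cos\theta$ is $2s'$-sparse. Moreover, $h^2\le r\le\gamma^t/K$ and $h\le K^{-1/2}$. Hence (D.5)–(D.7) imply (3.1) with

$$\epsilon\le C'K^{-1/2}\gamma^{t-1},$$

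and with $c_1\le1\le C_1$ depending only on $(L,\mu)$.

**Step 4: Induction.** The constants $c_0,C_0,c_1,C_1$ do not depend on the tuning constants. Choose $\eta$ and $\zeta$ as in Proposition 1, set $\gamma=1-\zeta$, and take $A>1+\max\{\zeta^{-2},(C_0/c_0)^2\}$. Then take $K$ so large that the preceding steps apply and $\epsilon\le\zeta\gamma^{t-1}$. Proposition 1 gives

$$|\boldsymbol\beta_t-\boldsymbol\beta^\dagger|_2\le2^{1/2}\gamma^{t-1}(1-3\zeta+2^{1/2}\zeta)\le2^{1/2}\gamma^t.$$

The total failure probability is at most $8\sum_{t=0}^Te^{-k_t}\le e^{-k}$. Since $\gamma^T<Kr/\gamma$, the theorem follows. □

## E. Proof of Theorem 2

*Proof of Theorem 2:* All constants in this section are absolute.

**Step 1: Reduction to testing.** Choose $s-1$ disjoint groups among the coordinates $2,\ldots,p$, each of size $d=\lfloor(p-1)/(s-1)\rfloor$. Consider the unit vectors having exactly one nonzero entry in each group, equal to $\pm(s-1)^{-1/2}$. They are words of length $s-1$ over an alphabet of size $2d$. The Gilbert–Varshamov bound at relative distance $1/4$ gives a subset $\mathcal V$ with Euclidean separation at least $2^{-1/2}$, such that

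$$|\mathcal V|\ge2,\qquad\log|\mathcal V|\ge c(s-1)\log(2d)\ge ck.$$

For $\theta\in(0,\pi/2)$ and $\delta=\sin\theta$, put $\boldsymbol\beta_{\mathbf v}=\mathbf e_1\cos\theta+\delta\mathbf v$. These are $s$-sparse unit vectors with separation at least $2^{-1/2}\delta$.

Let $f_0=\frac14\tanh$. Let $P_0$ be the law of one observation with $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I)$ and $E(Y\mid\mathbf x)=f_0(x_1)$. Suppose that for each $\mathbf v$ there is a mixture $\mathbb P_{\mathbf v}$ of models with signal $\boldsymbol\beta_{\mathbf v}$, all satisfying Assumptions 2–4, such that

$$\mathrm{KL}(\mathbb P_{\mathbf v},P_0^{\otimes N})<\tfrac18\log|\mathcal V|.\tag{E.1}$$

Consider any test of $\mathbf v$ with average success probability $\bar p$. By data processing, $\mathrm{kl}(\bar p,1/|\mathcal V|)<\frac18\log|\mathcal V|$, where $\mathrm{kl}$ is the Bernoulli divergence. Since $\mathrm{kl}(3/4,1/M)\ge\frac18\log M$ for every integer $M\ge2$, we get $\bar p<3/4$. So every estimator has error at least $\delta/4$ with probability at least $1/4$ in some admissible model.

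First give every node the standard normal design and the link $f_0$. The divergence is at most $CNE\{f_0(\mathbf x^{\mathrm T}\boldsymbol\beta_{\mathbf v})-f_0(x_1)\}^2\le CN\delta^2$. Thus (E.1) holds with $\delta=c\min\{1,(k/N)^{1/2}\}$. It remains to obtain the second term of (1.2).

**Step 2: Coupled perturbations.** Fix $\mathbf v$, and let $h\in(0,1]$ now be a free parameter. Set $\tau=h/16$ and $\delta=\tau^2$. Define

$$z=\mathbf x^{\mathrm T}\boldsymbol\beta_{\mathbf v},\qquad w=\mathbf x^{\mathrm T}(\mathbf v\cos\theta-\delta\mathbf e_1).$$

Then $x_1=z\cos\theta-\delta w$, and $z,w$ are independent standard normal variables under $P_0$. Let $w^*$ be $w$ clipped to $[-1/h,1/h]$.

For $\sigma\in\{-1,1\}^{\mathbb Z}$, put

$$\psi_\sigma(z)=\sum_\ell\sigma_\ell\cos\{\pi(z/h-\ell)/2\}\,1(|z/h-\ell|\le1).$$

Then $|\psi_\sigma|\le2^{1/2}$, and $\psi_\sigma$ is Lipschitz with $h|\psi_\sigma'|\le2^{-1/2}\pi$. For independent uniform signs, $E_\sigma\psi_\sigma(z)=0$ and $E_\sigma\psi_\sigma^2(z)=1$ for every $z$.

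With $\varphi$ the standard normal density on $\mathbb R^p$, define a design and a link by

$$p_\sigma(\mathbf x)=\varphi(\mathbf x)\{1-\tau\psi_\sigma(z)w^*\},\qquad f_\sigma(z)=f_0(z)+\tau\psi_\sigma(z)f_0'(z).\tag{E.2}$$

Under $\mathbb P_{\mathbf v}$, each node independently draws uniform signs $\sigma$ and then takes $n$ observations from (E.2).

**Step 3: Verification of the assumptions.** Since $|f_0''|\le2f_0'$, almost everywhere

$$f_\sigma'\ge f_0'(1-\tau|\psi_\sigma'|-2\tau|\psi_\sigma|)\ge f_0'/2.$$

Also $f_\sigma(\pm\infty)=\pm1/4$. So $f_\sigma$ arises from (1.1) with $q_j=5/8$, when $-\varepsilon_j$ has distribution function $(1+4f_\sigma)/2$. Further, $\mu_j\ge\frac14\tanh(1/4)>1/20$.

The function $\Psi(\mathbf x)=-\tau\psi_\sigma(z)w^*$ is odd in $w$ and satisfies $|\Psi|\le1/2$. Hence $p_\sigma$ is a density between $\varphi/2$ and $3\varphi/2$. Comparison with the normal law gives Assumptions 2, 3(a) and 3(b) for large $L_0$.

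For Assumption 3(c), let $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I-\mathbf b\mathbf b^{\mathrm T})$. Then

$$E(\mathbf u^{\mathrm T}\mathbf x\mid\mathbf b^{\mathrm T}\mathbf x=y)=y\,\mathbf u^{\mathrm T}\mathbf b+\frac{E\{\mathbf u^{\mathrm T}\mathbf Z\,\Psi(y\mathbf b+\mathbf Z)\}}{1+E\Psi(y\mathbf b+\mathbf Z)}.$$

On $[-1,1]$, the map $y\mapsto\Psi(y\mathbf b+\mathbf Z)$ is Lipschitz with constant $C\{1+|w(\mathbf Z)|\}$. The numerator and denominator are thus bounded and $C$-Lipschitz, and the denominator is at least $1/2$. This proves 3(c). The same checks apply to the unperturbed models of Step 1.

**Step 4: Cancellation for one observation.** The likelihood ratio of one observation from (E.2) against $P_0$ is

$$\Lambda_\sigma=\frac{\{1-\tau\psi_\sigma(z)w^*\}\{1+Yf_\sigma(z)\}}{1+Yf_0(x_1)}.$$

The denominator is at least $3/4$, and $|z-x_1|\le\delta(|z|+|w|)$. Hence

$$|\Lambda_\sigma-1|\le Ch(1+|z|+|w|).\tag{E.3}$$

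Averaged over $\sigma$, the numerator equals $1+Y\{f_0(z)-\delta w^*f_0'(z)\}$. On the other hand, $1-\cos\theta\le\delta^2$ and Taylor's theorem give

$$|f_0(x_1)-f_0(z)+\delta wf_0'(z)|\le C\delta^2(1+z^2+w^2).$$

The coupling therefore cancels the first-order effect of the rotation. Since $|w-w^*|\le hw^2$,

$$|E_\sigma\Lambda_\sigma-1|\le Ch^3(1+z^2+w^2).\tag{E.4}$$

**Step 5: The divergence of one node.** For independent sign sequences $\sigma,\sigma'$, let $X=E_{P_0}\{(\Lambda_\sigma-1)(\Lambda_{\sigma'}-1)\}$. Then $1+X=E_{P_0}(\Lambda_\sigma\Lambda_{\sigma'})\ge0$. The chi-square divergence of one node's data from $P_0^{\otimes n}$ satisfies

$$1+\chi^2=E(1+X)^n\le Ee^{nX}.$$

By (E.4), $EX=E_{P_0}(E_\sigma\Lambda_\sigma-1)^2\le Ch^6$.

Changing $\sigma_\ell$ or $\sigma'_\ell$ alters the integrand of $X$ only where $|z-\ell h|<h$. By (E.3), it changes $X$ by at most

$$d_\ell=Ch^2E_{P_0}\{(1+|z|+|w|)^2\,1(|z-\ell h|<h)\}.$$

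We have $\max_\ell d_\ell\le Ch^3$ and $\sum_\ell d_\ell\le Ch^2$, so $\sum_\ell d_\ell^2\le Ch^5$. The exponential moment form of the bounded differences inequality (Boucheron et al., 2013, Section 6.1) gives

$$\log Ee^{nX}\le nEX+\frac{n^2}4\sum_\ell d_\ell^2\le Cn^2h^5.$$

This inequality applies to countably many signs because $X$ is a uniform limit of functions of finitely many of them.

Since $\mathrm{KL}\le\log(1+\chi^2)$ and the nodes are independent,

$$\mathrm{KL}(\mathbb P_{\mathbf v},P_0^{\otimes N})\le Cmn^2h^5=CNnh^5.$$

Thus (E.1) holds for $h=c\min[1,\{k/(Nn)\}^{1/5}]$ with $c$ small. Then $\delta=h^2/256$ has order $\min[1,\{k/(Nn)\}^{2/5}]$. The larger of the two lower bounds proves the theorem. □

## F. Proof of Theorem 3

*Proof of Theorem 3:* Linearity gives $E(\mathbf x_jY_j)=\mu_j\boldsymbol\Sigma_j\boldsymbol\beta^\dagger$. We have $|\mu_j|\le L^{1/2}$, and Assumption 2 bounds the eigenvalues of $\boldsymbol\Sigma_j$ from above. If $q_j\ge1/2$, then $\mu_j\ge0$ because $f_j$ is nondecreasing.

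We follow Section D. Now $Q\ge N/3=k/(3r^2)$, so (D.2) gives $\pi_tQ\ge c'K^2k_t$, and (D.4) holds as before. In the initialization, $\boldsymbol\beta^{\dagger\mathrm T}E\mathbf U$ is the average over $\mathcal B_0$ of $2\mu_j\boldsymbol\beta^{\dagger\mathrm T}\boldsymbol\Sigma_j\boldsymbol\beta^\dagger$. This is at least $\mu/(2L)$ in either case of Assumption 5, so Step 2 applies.

Without truncation, the score (3.2) has mean

$$\mu_j\{(\mathbf b^{\mathrm T}\boldsymbol\Sigma_j\mathbf b)\boldsymbol\Sigma_j\boldsymbol\beta^\dagger-(\mathbf b^{\mathrm T}\boldsymbol\Sigma_j\boldsymbol\beta^\dagger)\boldsymbol\Sigma_j\mathbf b\}=\mu_j\sin\theta\,\{(\mathbf b^{\mathrm T}\boldsymbol\Sigma_j\mathbf b)\boldsymbol\Sigma_j\mathbf v-(\mathbf b^{\mathrm T}\boldsymbol\Sigma_j\mathbf v)\boldsymbol\Sigma_j\mathbf b\}.$$

Its norm is at most $C\sin\theta$. Its inner product with $\mathbf v$ is $\mu_j\sin\theta$ times the determinant of $(\mathbf b,\mathbf v)^{\mathrm T}\boldsymbol\Sigma_j(\mathbf b,\mathbf v)$, and this determinant is at least $L^{-2}$. In either case of Assumption 5, the average of these inner products over $\mathcal B_t$ is at least $c\sin\theta$.

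By the Cauchy–Schwarz inequality and Assumption 2, truncation changes the mean by at most $C\exp(-cr^{-1/4})\le Cr$ in norm. Also, for unit $\mathbf u$ and $\ell\ge2$,

$$E|\mathbf u^{\mathrm T}\mathbf S_a|^\ell\le r^{-(\ell-2)/2}E\{\chi^4(|\mathbf u^{\mathrm T}\mathbf x|+|\mathbf u^{\mathrm T}\mathbf x'|)^\ell\}\le C^\ell\ell!\,r^{-(\ell-2)/2}.$$

Since $k_t/M_t\le C'r^2\lambda_t^{5/4}$ and $r\lambda_t\le1$, Lemma C.3 gives, with probability at least $1-e^{-k_t}$,

$$|\mathbf G_t-E\mathbf G_t|_*\le C'(r\lambda_t^{5/8}+r^{3/2}\lambda_t^{5/4})\le C'r\lambda_t.$$

Here the expectation is conditional on the assignment and on the earlier stages. So (3.1) holds with $\epsilon\le C'\gamma^t/K$, and Step 4 of Section D completes the proof. □

## G. Proof of Technical Lemmas

*Proof of Lemma C.1:* Drop the index $j$. Put

$$z=\mathbf b^{\mathrm T}\mathbf x,\qquad w=\mathbf v^{\mathrm T}\mathbf x,\qquad M_{\mathbf u}(z)=E(\mathbf u^{\mathrm T}\mathbf x\mid z),\qquad\bar f(z)=E(Y\mid z).$$

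The density of $z$ lies in $[2/L,L]$ on $[-1,1]$, so its density given $z\in I$ lies in $[c/h,C/h]$. For any unit $\mathbf u$,

$$\mathbf u^{\mathrm T}\boldsymbol\Gamma_I=E\{\mathrm{cov}(\mathbf u^{\mathrm T}\mathbf x,Y\mid z)\mid z\in I\}+\mathrm{cov}\{M_{\mathbf u}(z),\bar f(z)\mid z\in I\}.\tag{G.1}$$

*Upper bound for the first term.* For $\ell>0$, define

$$\Delta_\ell(z)=f(z\cos\theta+\ell\sin\theta)-f(z\cos\theta-\ell\sin\theta),\qquad W(z)=\sum_{\ell=1}^\infty e^{-\ell/(2L)}\Delta_\ell(z).$$

The function $f$ is monotone with total variation at most two. So for $\ell\ge1$,

$$\int_{-1}^1\Delta_\ell\,dz\le\min(4,4\ell\tan\theta)\le6\ell\sin\theta.$$

Hence $W_I=h^{-1}\int_IW\,dz$ satisfies $h\sum_IW_I\le C\sin\theta$.

On the event $\ell-1\le|w|<\ell$, we have $|f(\mathbf x^{\mathrm T}\boldsymbol\beta^\dagger)-f(z\cos\theta)|\le\Delta_\ell(z)$. By Assumption 3(b), this event has probability at most $2e^{-(\ell-1)/L}$ given $z\in[-1,1]$. Applying the Cauchy–Schwarz inequality on each such event and summing gives

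$$E\big[\{1+|\mathbf u^{\mathrm T}\mathbf x-M_{\mathbf u}(z)|\}\,|f(\mathbf x^{\mathrm T}\boldsymbol\beta^\dagger)-f(z\cos\theta)|\ \big|\ z\big]\le CW(z).$$

Consequently,

$$|\mathrm{cov}(\mathbf u^{\mathrm T}\mathbf x,Y\mid z)|\le CW(z),\qquad|\bar f(z)-f(z\cos\theta)|\le CW(z).\tag{G.2}$$

The first term of (G.1) is thus at most $V_I=CW_I$ in absolute value, uniformly in $\mathbf u$.

*Upper bound for the second term.* Let $O_I$ be the oscillation of $z\mapsto f(z\cos\theta)$ on $I$. By monotonicity, $\sum_IO_I\le2$. By Assumption 3(c), $M_{\mathbf u}$ oscillates by at most $Lh$ on $I$. For any point $z_I\in I$, (G.2) bounds the absolute value of the second term by

$$Lh\,E\{|\bar f(z)-f(z_I\cos\theta)|\mid z\in I\}\le Ch(O_I+W_I).$$

Take the right side as $B_I$. Then $h\sum_IB_I\le Ch(h+\sin\theta)$.

*Lower bound for the first term.* Let $\alpha_I$ be the first term of (G.1) with $\mathbf u=\mathbf v$, so that $\alpha_I\le V_I$. Given $z\in[-1,1]$, the density of $w$ is at least $L^{-2}$ on $[-1,1]$. With $w'$ a conditionally independent copy of $w$,

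$$\mathrm{cov}(w,Y\mid z)=\tfrac12E\big[(w-w')\{f(z\cos\theta+w\sin\theta)-f(z\cos\theta+w'\sin\theta)\}\mid z\big].$$

The integrand is nonnegative. Restrict it to the event that one of $w,w'$ lies in $[1/2,1]$ and the other in $[-1,-1/2]$. This gives $\mathrm{cov}(w,Y\mid z)\ge\Delta_{1/2}(z)/(4L^4)$. Hence $\alpha_I\ge0$, and by Fubini's theorem,

$$h\sum_I\alpha_I\ge c\int_{-1}^1\Delta_{1/2}\,dz\ge c\int\mathrm{Leb}\{z\in[-1,1]:|y-z\cos\theta|<\tfrac12\sin\theta\}\,df(y).$$

The required bound is trivial if $\theta=0$. Otherwise, fix $|y|\le1/4$ and take $z=y\cos\theta+y'\sin\theta$ with $|y'|<1/4$. Then $|z|\le1/2$, and

$$|y-z\cos\theta|=\sin\theta\,|y\sin\theta-y'\cos\theta|<\tfrac12\sin\theta.$$

The Lebesgue measure above is therefore at least $\frac12\sin\theta$ for $|y|\le1/4$. This proves $h\sum_I\alpha_I\ge c\mu_j\sin\theta$. □

*Proof of Lemma C.2:* Each bin has probability between $h/L$ and $Lh$. Since $2\le g\le1/h$,

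$$cg^2h^2\le\binom g2(h/L)^2(1-h/L)^{g-2}\le E\omega_{aI}\le\binom g2L^2h^2.$$

The variables $X_a=\sum_I\omega_{aI}\rho_{j(a)I}$ are independent and lie in $[0,\bar\rho/h]$. Their means are within constant factors of $g^2h^2\sum_I\rho_{j(a)I}$.

For independent variables in $[0,B]$, the Chernoff bounds state that $\mathbb P(\sum X_a\ge2\nu)\le e^{-\nu/(3B)}$ if $\sum EX_a\le\nu$, and that $\mathbb P(\sum X_a\le\nu/2)\le e^{-\nu/(8B)}$ if $\sum EX_a\ge\nu$. Apply them with $B=\bar\rho/h$, taking $\nu=CMg^2h\bar\rho$ and $\nu=c\vartheta Mg^2h\bar\rho$, respectively. The case $\bar\rho=0$ is trivial. □

*Proof of Lemma C.3:* Let $d=\min(3s',p)$. Take a $1/2$-net of the unit sphere in each $d$-dimensional coordinate subspace. Their union $\mathcal N$ can be chosen with at most $\binom pd5^d\le e^{9Ak}$ points, and $|\mathbf y|_*\le2\max_{\mathbf u\in\mathcal N}\mathbf u^{\mathrm T}\mathbf y$ for all $\mathbf y$.

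For each $\mathbf u$ and $y'>0$, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives

$$\mathbb P\Big\{\sum_i\mathbf u^{\mathrm T}(\mathbf Z_i-E\mathbf Z_i)\ge\sigma(2My')^{1/2}+By'\Big\}\le e^{-y'}.$$

Take $y'=(9A+1)y$ and apply a union bound. □

## References

Ahn, H. and J. L. Powell (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *Journal of Econometrics 58*, 3–29.

Ai, A., A. Lapanowski, Y. Plan, and R. Vershynin (2014). One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra and its Applications 441*, 222–239.

Balabdaoui, F., P. Groeneboom, and K. Hendrickx (2019). Score estimation in the monotone single-index model. *Scandinavian Journal of Statistics 46*, 517–544.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Boufounos, P. T. and R. G. Baraniuk (2008). 1-bit compressive sensing. In *42nd Annual Conference on Information Sciences and Systems*, 16–21.

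Charlier, E., B. Melenberg, and A. van Soest (1995). A smoothed maximum score estimator for the binary choice panel data model with an application to labour force participation. *Statistica Neerlandica 49*, 324–342.

Chen, C., L. Zhu, and Z. Zhu (in press). Efficient decoding from heterogeneous 1-bit compressive measurements over networks. *Statistica Sinica*. doi:10.5705/ss.202024.0329.

Chen, J. and M. Yuan (2024). Optimal quantized compressed sensing via projected gradient descent. *arXiv:2407.04951*.

Chen, X., W. Jing, W. Liu, and Y. Zhang (2024). Distributed estimation and inference for semiparametric binary response models. *The Annals of Statistics 52*. arXiv:2210.08393.

Dai, R., H. Song, R. F. Barber, and G. Raskutti (2022). Convergence guarantee for the sparse monotone single index model. *Electronic Journal of Statistics 16*. arXiv:2105.07587.

Fan, Y., F. Han, W. Li, and X.-H. Zhou (2020). On rank estimators in increasing dimensions. *Journal of Econometrics 214*, 379–412.

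Feng, H., Y. Ning, and J. Zhao (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. *The Annals of Statistics 50*, 2284–2305.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model: The maximum rank correlation estimator. *Journal of Econometrics 35*, 303–316.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica 60*, 505–531.

Huang, J., Y. Jiao, X. Lu, and L. Zhu (2018). Robust decoding from 1-bit compressive sampling with ordinary and regularized least squares. *SIAM Journal on Scientific Computing 40*, A2062–A2086.

Lovász, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms 30*, 307–358.

Manski, C. F. (1987). Semiparametric analysis of random effects linear models from binary panel data. *Econometrica 55*, 357–362.

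Matsumoto, N. and A. Mazumdar (2025). Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. *arXiv:2502.18393*.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*, 1–32.

Plan, Y. and R. Vershynin (2016). The generalized Lasso with non-linear observations. *IEEE Transactions on Information Theory 62*, 1528–1537.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum 34*, 335–343.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics 3*, 1305–1321.
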